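# Group Testing when Almost Every Pool is Mis-specified: A Four-Thirds Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantitative group testing recovers the real-valued loads of $p$ samples, at most $s$ of them non-zero, from noisy tests on pools. The pools that are prepared may differ from those that were specified. Existing guarantees for this problem either need most pools to be correct or deteriorate as the loads grow. We let every membership be flipped independently with probability $\rho\le 1/(100\sqrt s)$, at unknown positions. Only a fraction $\alpha\approx e^{-\rho s}$ of the pools is then free of errors involving a defective sample. For noise level $\sigma$ and small $\epsilon$, we prove that the optimal number of non-adaptive tests for Euclidean error $\epsilon\sigma$, over all $s$-sparse vectors of any magnitude, is
$$\Theta\left(\frac{e^{4\rho s/3}}{\epsilon^2}\Big(s+\frac{s\log(ep/s)}{1+\rho s}\Big)\right).$$
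Membership errors thus cost essentially a factor $\alpha^{-4/3}$. A polynomial-time decoder attains this bound, and it identifies defective samples down to the smallest detectable load, up to a constant. Neither adaptive pooling nor non-negativity of the loads changes the exponent $4/3$. For $s=p^\vartheta$, the critical error rate for recovery from fewer than $p$ tests is $\rho=\frac{3}{4s}\log(p/s)$.

## I. Introduction

In quantitative group testing, $p$ samples carry loads $\beta^*\in\mathbb R^p$, and a sample is defective if its load is non-zero. A matrix $B\in\{0,1\}^{n\times p}$ specifies $n$ pools, and each test reports the total load of a pool. If the pools are in fact prepared according to another, unknown matrix $\hat B$, the results are
$$z=\hat B\beta^*+\tilde\eta, \tag{1}$$
where $\tilde\eta$ is measurement noise. The task is to recover the sparse vector $\beta^*$ from $z$ and $B$.

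**Problem Motivation:** Banerjee, Srivastava, Saunderson and Rajwade [1] posed this problem for pooled RT-PCR testing. They treat the $r$ erroneous results as outliers, and derive tests for samples and pools when $n\gg((s+r)\log p)^2$. Their sequel [2] corrects the errors, again assuming $r\ll n$.

However, errors are made in individual transfers, and each pool involves many transfers. If each membership is wrong with probability $\rho$, a pool is unaffected only with probability $\alpha=(1-\rho)^s$. This model appears in the experiments of [1], whose theory reaches it only when $\rho s=o(1/(\sqrt n\log p))$. Moreover, viral loads span many orders of magnitude, so one misplaced strong sample can hide all the weak ones. We determine how many tests are needed at a given error rate when nothing is assumed about the sizes of the loads.

**Related Work:** Random membership errors have been studied for Boolean tests [3] and for quantitative tests of binary signals [4]; see also [5]. Binary signals have no dynamic range, so the obstruction found here does not arise for them.

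Robust versions of the Lasso [6], [7] treat erroneous results as outliers. A vanishing fraction $\alpha$ of inliers can be handled with $O(\alpha^{-2}s\log p)$ measurements if the outliers are symmetric or independent of a Gaussian design, and the exponent $2$ is then optimal [8], [9]. Membership errors satisfy neither assumption.

**Errors in the Covariates of a Regression:** Estimators for a noisy design matrix [10], [11] have error bounds that grow with the norm of $\beta^*$. When a fraction of each Gaussian covariate is corrupted adversarially, this growth is in general unavoidable [12]. Hahn and Xia [13] treat misclassified covariates through finite mixtures in low dimension. We know of no earlier guarantee for (1) that is independent of $\|\beta^*\|_2$ when most pools are wrong, and of no earlier lower bound that is exponential in $\rho s$.

**Overview of contributions:** We give a polynomial-time decoder whose accuracy does not depend on the loads (Theorem 1), and finite-sample tests for defective samples (Theorem 2). Both are optimal up to absolute constants among all non-adaptive designs (Theorem 3). The exponent $4/3$ persists for adaptive designs and non-negative loads (Theorem 4).

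The decoder uses empirical characteristic functions [14], iterative hard thresholding [15], and a shrinking scale in the spirit of [8]. The tests are conditional randomization tests [16]. The new ingredients are a Fourier bound that holds for every load vector, and a construction of loads that attains it.

**Notations:** The letters $C,c$ denote positive absolute constants that may change from line to line. Logarithms are natural. The $i$th row of $A$ is $a_i$, and $e_j$ is the $j$th unit vector. The map $\mathsf T_s$ keeps $s$ entries of largest modulus and sets the rest to zero. For densities on $\mathbb R$ we write $\mathcal I(f)=\int f'^2/f$ and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Averages over the pools and expectations are denoted by $P_n$ and $P$.

**Organization of the paper:** Sec. II gives the model, Sec. III the decoder, and Sec. IV the lower bounds. Sec. V concludes. All proofs are in the appendices.

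## II. Problem Formulation

### A. Basic Noise Model

As in [1], we use the centered matrix $A\in\{\pm1\}^{n\times p}$ with $a_{ij}=2b_{ij}-1$, and i.i.d. noise $\eta_i\sim\mathcal N(0,\sigma^2)$. A design is *non-adaptive* if $A$ is chosen in advance, possibly at random. It is *adaptive* if each row may depend on earlier results. The *Rademacher design* has i.i.d. uniform entries.

### B. Model Mismatch Errors

Each entry of the actual matrix $\hat A$ equals $-a_{ij}$ with probability $\rho$ and $a_{ij}$ otherwise, independently. We observe $A$ and
$$y_i=\hat a_i\cdot\beta^*+\eta_i=a_i\cdot\beta^*+\delta_i^*+\eta_i,\qquad i=1,\dots,n. \tag{2}$$
The mismatch error $\delta^*_i$ has conditional mean $-2\rho\,a_i\cdot\beta^*$, and $\delta^*$ need not be sparse. Throughout, we assume
$$\|\beta^*\|_0\le s,\qquad 1\le s\le p/4,\qquad 0\le\rho\le \frac1{100\sqrt s}. \tag{3}$$
The decoder knows $s$, $\rho$ and $\sigma$. Define
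$$\lambda=\rho s,\qquad D=s+\frac{s\log(ep/s)}{1+\lambda},\qquad N=e^{4\lambda/3}D. \tag{4}$$
Thus $\lambda$ is the mean number of misplaced defective samples per pool when there are $s$ defectives. It may be as large as $\sqrt s/100$.

Our results also apply to the uncentered model (1), in which $2z_i=\hat a_i\cdot\beta^*+\sum_j\beta^*_j+2\tilde\eta_i$. Multiply $2z_i$ and the extended row $(1,a_i)$ by a random sign, and then flip the first recorded entry with probability $\rho$. For the Rademacher design this gives exactly (2), with $(p+1,s+1)$ in place of $(p,s)$ and the extra load $\sum_j\beta_j^*$. The lower bounds are transferred at the end of Appendix C.

## III. Decoding from the Characteristic Function

We have two aims.

- **Aim (i):** Estimate $\beta^*$ to an accuracy set by $\sigma$ alone.
- **Aim (ii):** Decide which samples are defective and which pools are erroneous.

The following heuristic explains the exponent. Take $\sigma=1$, and suppose that the loads spread $\delta^*_i$ over a range of width $L$. The smooth part of its law carries Fisher information of order $L^{-2}$. The correct pools form a spike of mass $\alpha$ on a background of height $1/L$, which carries information of order $L\alpha^2$. The sum is smallest at $L=\alpha^{-2/3}$, where it is of order $\alpha^{4/3}$. An optimal decoder must therefore use both parts.

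### A. The Score

Put $\gamma=1-2\rho$ and write $\cos t+i\gamma\sin t=m(t)e^{i\psi(t)}$, with $m>0$, $\psi$ continuous and $\psi(0)=0$. For a specified row $a$ and $b\in\mathbb R^p$,
$$\phi_b(\theta\mid a):=\mathbb E\big[e^{i\theta\hat a\cdot b}\mid a\big]=M_b(\theta)\,e^{i a\cdot\psi(\theta b)},\qquad M_b(\theta)=\prod_j m(\theta b_j), \tag{5}$$
where $\psi$ acts entrywise. The modulus $M_b$ does not depend on $a$. Define
$$g_b(a,y)=\int_0^1\theta M_b(\theta)\sin\big(\theta y-a\cdot\psi(\theta b)\big)\,d\theta,\qquad Q_b=\int_0^1\theta^2M_b(\theta)^2\,d\theta .$$
The update at scale $\tau>0$ is
$$\mathsf U_\tau(b)=\mathsf T_s\Big(b+\frac{\tau}{nQ_{b/\tau}}\sum_{i=1}^n g_{b/\tau}(a_i,y_i/\tau)\,a_i\Big). \tag{6}$$

### B. Estimation of the Loads

**Algorithm 1** (Multiscale decoder). Powers of two may have negative exponents.

1. Let $\tau_*$ be the least power of two that is at least $10\sigma$.
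2. Set $b=0$, and let $\tau$ be the least power of two that is at least $\max\{\tau_*,40\|y\|_\infty\}$.
3. While $\tau>\tau_*$, set $b\leftarrow\mathsf U_\tau(b)$ and then $\tau\leftarrow\tau/2$.
4. Apply $b\leftarrow\mathsf U_{\tau_*}(b)$ a further $\lceil\log n\rceil$ times, and output $\hat\beta=b$.

If $\sigma=0$, put $\tau_*=0$ and let step 3 run indefinitely, or output $0$ if $y=0$.

To include the outlier model of [1], we also let an adversary who sees everything overwrite $r$ of the results. Put $\epsilon_r=e^{\lambda}\frac rn\sqrt{\log(en/r)}$ and $\epsilon_0=0$.

**Theorem 1 (Upper Bound).** *There are absolute constants $C,c>0$ with the following property. Let the design be Rademacher, $n\ge CN$ and $\epsilon_r\le c$. For every $s$-sparse $\beta^*$, with probability at least $1-p^{-3}$,*
$$\|\hat\beta-\beta^*\|_2\le C\sigma\big(\sqrt{N/n}+\epsilon_r\big).$$
*If $\sigma=0$, then with the same probability $\|b-\beta^*\|_2\le\tau/20$ at the start of every iteration, so the iterates converge geometrically to $\beta^*$.* ∎

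**Remarks on Theorem 1:**

1. If $\rho=O(1/s)$, then $N\asymp s\log(ep/s)$, and membership errors cost only a constant factor.
2. The proof uses only that the noise is i.i.d. and symmetric with variance at most $\sigma^2$.
3. The term $\epsilon_r$ covers inexact error rates. If the true flip probabilities are within $\Delta$ of $\rho$, the data can be coupled with (2) so that at most $ns\Delta$ results differ in expectation.
4. There are $T=O(\log n+\log(2+\|y\|_\infty/\sigma))$ updates. The integrands are bounded by $1$, and $Q_{b/\tau}\ge cn^{-3/2}$ by Lemma 1. An error of $(np)^{-10}$ in each integral is therefore negligible in (14). Monte Carlo integration attains this accuracy in all updates, with high probability, using $\mathrm{poly}(n,p)\,T\log T$ arithmetic and trigonometric operations in total.

### C. Identification of Defective Samples

Let $\sigma>0$ and $r=0$, and use $2n$ Rademacher pools. Compute $\hat\beta$ from the first $n$. Let $b^{(j)}$ be $\hat\beta/\tau_*$ with its $j$th entry set to zero, and put
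$$g_{ij}=g_{b^{(j)}}(a_i,y_i/\tau_*),\qquad T_j=\frac{\sum_{i>n}a_{ij}g_{ij}}{(\sum_{i>n}g_{ij}^2)^{1/2}},$$
with $0/0=0$. The samples declared defective are
$$\hat S=\big\{j:\ |\hat\beta_j|>\tau_*/20\ \text{ or }\ |T_j|>\sqrt{8\log p}\big\}.$$
We say that a set $\hat S$ *succeeds at load $\mu$* if
$$\{j:|\beta^*_j|\ge\mu\}\subseteq\hat S\subseteq\{j:\beta^*_j\ne0\}.$$

**Theorem 2 (Identification).**

1. *If $\beta_j^*=0$, then $\mathbb P(|T_j|>t)\le2e^{-t^2/2}$ for all $n$ and all $t>0$.*
2. *If $n\ge CN$ and $\mu\ge C\sigma e^{2\lambda/3}\sqrt{(\log p)/n}$, then for every $s$-sparse $\beta^*$ the set $\hat S$ succeeds at load $\mu$ with probability at least $1-p^{-2}$.* ∎

**Remark on Theorem 2:** For $i>n$, the residual $y_i-a_i\cdot\hat\beta$ equals $\delta_i^*+\eta_i$ plus a term of conditional mean square $\|\hat\beta-\beta^*\|_2^2$. When $p\to\infty$ and $n/N\to\infty$, thresholding it tests a pool for errors with the same limiting level and power as if $\beta^*$ were known. Exchanging the two halves covers the other pools.

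## IV. Lower Bounds

In this section $\sigma>0$, $r=0$ and $n\ge1$.

**Theorem 3 (Non-adaptive Designs).** *Fix any non-adaptive design with $n$ pools and any decoder.*

1. *For some $s$-sparse $\beta^*$, with probability at least $1/10$,*
$$\|\hat\beta-\beta^*\|_2\ge c\sigma\min\{1,\sqrt{N/n}\}.$$
2. *If $0<\mu\le c\sigma e^{2\lambda/3}\sqrt{(\log p)/n}$, then for some $s$-sparse $\beta^*$ the decoder fails at load $\mu$ with probability at least $1/10$.*

*For the Rademacher design, $\beta^*$ can be taken non-negative in both parts.* ∎

A tester who knows that the loads are non-negative could use sparse pools to make most errors one-sided. An adaptive tester could find the strong samples first and keep them out of later pools. The next theorem shows that no such strategy improves the exponent for estimation.

**Theorem 4 (Adaptive Designs, Non-negative Loads).** *For any adaptive design with $n$ pools and any decoder, there is a non-negative $s$-sparse $\beta^*$ such that, with probability at least $1/10$,*
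$$\|\hat\beta-\beta^*\|_2\ge c\sigma\,\frac{e^{2\lambda/3}}{1+\lambda}\sqrt{\frac sn}.$$
∎

Let $n^*(\epsilon)$ be the least number of tests that achieves error at most $\epsilon\sigma$ with probability above $9/10$ for every $s$-sparse vector. Theorems 1, 3 and 4 give the following.

**Corollary 1 (Four-Thirds Law).**

1. *For non-adaptive designs and $\epsilon\le c$, we have $n^*(\epsilon)\asymp N/\epsilon^2$.*
2. *Fix $\epsilon>0$, $\kappa\ge0$ and $\vartheta\in(0,1)$. Let $s=\lceil p^\vartheta\rceil$, $\rho=\frac\kappa s\log(p/s)$ and $p\to\infty$. With or without adaptivity, and with or without non-negativity,*
$$n^*(\epsilon)=s\,(p/s)^{4\kappa/3+o(1)}.$$
*Hence $n^*(\epsilon)/p\to0$ if $\kappa<3/4$, and $n^*(\epsilon)/p\to\infty$ if $\kappa>3/4$.* ∎

At the threshold, only a fraction $(s/p)^{3/4}$ of the pools is correct.

## V. Conclusion

Loads of any size can be recovered at the accuracy of the assay even when almost every pool is wrong. The cost $\alpha^{-4/3}$ lies strictly between the cost $\alpha^{-1}$ of discarding the wrong pools with the help of an oracle and the cost $\alpha^{-2}$ of arbitrary symmetric outliers. Several questions remain open.

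1. For adaptive designs, and for non-negative loads with general designs, our bounds on $n^*$ differ by a factor $O((1+\lambda)(\lambda+\log(ep/s)))$.
2. Our lower bounds need $\sigma>0$. We have not determined the optimal number of noiseless tests.
3. The decoder assumes that $\rho$ is known and is the same for omissions and false inclusions. Theorem 1 covers only small departures from this.

## Appendix A: Overview of the Proofs

Appendix B shows that the score has slope about $Q$ and variance $O(Q^{4/3})$, where $Q\ge ce^{-2\lambda}$ for all loads. Its effective noise variance is therefore $O(Q^{-2/3})=O(e^{4\lambda/3})$. A bounded variation argument makes this uniform over all scales, which removes any dependence on $\|\beta^*\|_2$.

Appendix C constructs masking loads whose mismatch error has a density with a small derivative in $L^2$. A further $O(1/\rho)$ loads move probability mass to every place where that derivative matters. This converts the $L^2$ bound into a bound on Fisher information. Appendix D lists the standard inequalities used.

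## Appendix B: Proofs of Theorems and Lemmas on the Decoder

Since $1+\lambda\le2\sqrt s$ and $\log s\le\sqrt s$,
$$\sqrt s\,(\lambda+\log p)\le2D. \tag{7}$$
Put $x=C_1(\lambda+\log p)$ for a large absolute constant $C_1$. Each union bound below involves $O(pe^{2\lambda})$ events of probability at most $e^{-x}$, and so fails with probability at most $p^{-4}$.

Direct differentiation gives
$$m^2=1-(1-\gamma^2)\sin^2t,\qquad \psi'=\frac{\gamma}{m^2}\in[\gamma,\gamma^{-1}],\qquad |(\log m)'|\le\frac{1-\gamma^2}{2\gamma}\le3\rho. \tag{8}$$

**Lemma 1.**

1. *For all $b,b'$, we have $|\log M_b(\theta)-\log M_{b'}(\theta)|\le3\rho|\theta|\,\|b-b'\|_1$.*
2. *If $b$ is $s$-sparse and exactly $s-k$ of its entries exceed $1$ in modulus, then $ce^{-2\lambda+\rho k}\le Q_b\le1$.*
3. *Let $G(y)=\int_0^1u(\theta)e^{i\theta y}d\theta$ with $u\in L^2[0,1]$. Then $|G|\le\|u\|_2$. If $y$ is the result of a pool with loads $\beta$, then $\mathbb E[|G(y)|^2\mid a]\le CQ_\beta^{1/3}\|u\|_2^2$.*

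**Proof.** Part 1 follows from (8).

For part 2, concavity of the logarithm gives $\log m(t)^2\ge2\sin^2t\,\log\gamma$. Let $\omega(\theta)=2(1-\theta)$, a probability density on $[0,1]$. Then
$$\int_0^12\sin^2(\theta z)\,\omega(\theta)\,d\theta=1-\frac{\sin^2z}{z^2}.$$
This is $0$ at $z=0$, at most $1/2$ for $|z|\le1$, and at most $1$ always. Since $\log\gamma\ge-2\rho-4\rho^2$,
$$\int_0^1\omega\log M_b^2\ge(s-k/2)\log\gamma\ge-2\lambda+\rho k-1 .$$
Jensen's inequality gives $Q_b\ge\frac12\exp\int_0^1\omega\log(\theta^2M_b^2)$, which proves the lower bound. The upper bound holds because $M_b\le1$.

For part 3, the first claim is the Cauchy–Schwarz inequality. Write $Q=Q_\beta$. Splitting the integral at $Q^{1/3}$,
$$\int_0^1M_\beta\le Q^{1/3}+Q^{1/2}\Big(\int_{Q^{1/3}}^\infty\theta^{-2}d\theta\Big)^{1/2}=2Q^{1/3}.$$
By (5) and Lemma 9(a), every unit interval has conditional probability at most $CQ^{1/3}$ under the law of $y$ given $a$. Plancherel's identity gives
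$$\sum_{l\in\mathbb Z}\ \sup_{[l,l+1]}|G|^2\le\int\big(|G|^2+2|G||G'|\big)\le6\pi\|u\|_2^2 .$$
Multiplying the two bounds completes the proof. ∎

Dividing loads and results by $\tau$ reduces any scale to $\tau=1$. We write $\beta=\beta^*/\tau$.

**Lemma 2.** *Suppose the noise variance is at most $1/100$, $b$ is $s$-sparse and $\|\beta-b\|_2\le1/10$. Then for every $j$,*
$$\mathbb E[a_jg_b(a,y)]=c_jQ_b(\beta_j-b_j)\quad\text{with}\quad|c_j-1|\le1/20,$$
*where $a_j$ denotes the $j$th entry of the Rademacher row $a$.*

**Proof.** Let $d=\psi(\theta\beta)-\psi(\theta b)$, and let $\chi$ be the characteristic function of the noise. By (5),
$$\mathbb E[a_jg_b(a,y)]=\int_0^1\theta\,\chi\,M_bM_\beta\,\sin d_j\prod_{l\ne j}\cos d_l\;d\theta .$$
We may assume $\beta_j\neq b_j$. The integrand is $\theta^2M_b^2(\beta_j-b_j)$ times four factors:

- $\chi\in[0.995,1]$;
- $M_\beta/M_b\in[e^{-0.005},e^{0.005}]$, by Lemma 1 and (3);
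- $d_j/(\theta(\beta_j-b_j))\in[0.98,1.021]$, by (8);
- $\frac{\sin d_j}{d_j}\prod_{l\ne j}\cos d_l\in[1-\|d\|_2^2/2,\,1]\subseteq[0.994,1]$.

Their product is within $1/20$ of $1$. ∎

Fix a set $S$ of size $s$ containing the support of $\beta^*$. At scale $\tau$, put
$$k=k_\tau=s-\#\{j:|\beta_j^*|>\tau\},\qquad Q=Q_\tau=Q_{\beta^*/\tau},\qquad d_k=s+(k+1)\log\frac{ep}{k+1}.$$
We have $d_k\le2s+(k+1)\log(ep/s)$ and $(k+1)e^{-2\rho k/3}\le Cs/(1+\lambda)$. Lemma 1 therefore yields
$$Q^{-1/2}d_k\le Q^{-2/3}d_k\le CN. \tag{9}$$
Note also that $x\le C_1d_k$.

Let $\mathcal V_k$ be the set of vectors of norm at most $1$ with at most $k+1$ non-zero entries outside $S$. For the results before any overwriting, define
$$g_{\tau,h}=g_{\beta^*/\tau-h}(a,y/\tau),\qquad Z_\tau=\frac1{Q_\tau}\sup_{h,v\in\mathcal V_{k}}\big|(P_n-P)\,(a\cdot v)\,g_{\tau,h}\big| .$$

**Lemma 3.** *If $n\ge N$, then for each fixed $\tau$ we have $Z_\tau\le C\sqrt{N/n}$ with probability at least $1-e^{-x}$.*

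**Proof.** Normalize to $\tau=1$. Fix supports for $h$ and for $v$, each consisting of $S$ and $k+1$ further indices. There are at most $e^{2d_k}$ choices, and each support has size at most $3s$.

Let $X(h,v)=(a\cdot v)g_{\beta-h}(a,y)$. Write $b=\beta-h$, $b'=\beta-h'$ and $\varepsilon=\|h-h'\|_2+\|v-v'\|_2$. On $[0,1]$, Lemma 1 gives $M_b,M_{b'}\le2M_\beta$ and
$$|\phi_b-\phi_{b'}|\le2M_\beta\big(\varepsilon+|a\cdot(\psi(\theta b)-\psi(\theta b'))|\big).$$
Define $\Delta(a)^2=Q^{-1}\int_0^1\theta^2|\phi_b-\phi_{b'}|^2d\theta$. Apply Jensen's inequality to the probability density $\theta^2M_\beta^2/Q$, and then Khintchine's inequality with (8). This gives $(\mathbb E\Delta^q)^{1/q}\le C\sqrt q\,\varepsilon$ for $q\ge2$. By part 3 of Lemma 1,
$$|g_b-g_{b'}|\le Q^{1/2}\Delta,\qquad\mathbb E[|g_b-g_{b'}|^2\mid a]\le CQ^{4/3}\Delta^2,$$
and likewise
$$|g_b|\le2Q^{1/2},\qquad\mathbb E[g_b^2\mid a]\le CQ^{4/3}. \tag{10}$$

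Write $X(h,v)-X(h',v')=(a\cdot v)(g_b-g_{b'})+(a\cdot(v-v'))g_{b'}$. Conditioning on $a$, and using the Cauchy–Schwarz and Khintchine inequalities, we obtain
$$\mathbb E|X(h,v)-X(h',v')|^q\le Q^{4/3}\,Q^{(q-2)/2}\,(Cq\varepsilon)^q .$$
Thus Lemma 9(b) applies to each increment, with $V=CQ^{4/3}\varepsilon^2$ and $H=CQ^{1/2}\varepsilon$.

For $l\ge0$, take a $2^{-l}$-net of the pairs $(h,v)$ of size at most $e^{Cs(l+1)}$. Link each point to a nearest point of the previous net, and link the first net to the origin, where $X=0$. Apply Lemma 9(b) to all links at level $l$ with $t=C(l+1)(d_k+x)$. A union bound over links, levels and supports, followed by summation over $l$, gives
$$QZ_\tau\le C\Big(Q^{2/3}\sqrt{d_k/n}+Q^{1/2}d_k/n\Big)$$
with probability at least $1-e^{-x}$. Now use (9). ∎

**Lemma 4.** *If $n\ge CN$, then with probability at least $1-p^{-4}$ we have $Z_\tau\le1/400$ for all powers of two $\tau$ simultaneously.*

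**Proof.** Let $K(u)=\int_0^1\theta\sin(\theta u)\,d\theta$, so that $|K'|\le1$ and $|K(u)|\le2/|u|$. Let $\tilde a$ be an independently flipped copy of $a$, let $\tilde{\mathbb E}$ denote expectation over it, and put $W=y-\tilde a\cdot\beta^*$. By (5),
$$g_{\tau,h}=\tilde{\mathbb E}\,K(W/\tau+\tilde a\cdot h),\qquad|\tilde a\cdot h|\le\sqrt{3s}.$$
Define
$$V_\tau=\tilde{\mathbb E}\sup_{|z|\le\sqrt{3s}}\big|K(W/\tau+z)-K(W/(2\tau)+z)\big| .$$
With $u=|W|/\tau$, the supremum is at most $u$. It is also at most $16/u$ when $u\ge4\sqrt{3s}$. Summing two geometric series gives
$$\sum_\tau V_\tau\le C\sqrt s, \tag{11}$$
whatever the loads are.

Let $\zeta=c_2e^{-2\lambda}/\sqrt s$ for a small constant $c_2$. Partition the scales into intervals $I$ on which both $k_\tau$ and $\lfloor\zeta^{-1}\sum_{\tau'<\tau}PV_{\tau'}\rfloor$ are constant. Both quantities are monotone in $\tau$, so by (11) there are $O(se^{2\lambda})$ intervals. The variable $V_I=\sum_{\tau:\,\tau,2\tau\in I}V_\tau$ satisfies $PV_I\le\zeta$.

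Choose $\tau_I\in I$ with $Q_{\tau_I}\le2\inf_IQ_\tau$. For $\tau\in I$, (10) and Lemma 1 give
$$\frac{|g_{\tau,h}-g_{\tau_I,h}|}{Q_\tau}\le\min\Big\{\frac{V_I}{Q_\tau},\frac{5}{Q_\tau^{1/2}}\Big\}\le C\min\{e^{2\lambda}V_I,\ e^\lambda\}=:Y_I .$$
Hence $Z_\tau\le2Z_{\tau_I}+\sqrt{3s}\,(P_n+P)Y_I$. Apply Lemma 3 and Lemma 9(c) to every interval. With probability at least $1-p^{-4}$,
$$\sup_\tau Z_\tau\le C\sqrt{N/n}+Cc_2+C\sqrt s\,e^\lambda x/n .$$
By (7), the last term is at most $CN/n$. Choose $c_2$ small, then $C_1$ large, and then $n/N$ large. ∎

### A. Proof of Theorem 1

**Overwritten results.** Let $r\ge1$. Fix a signed sum of $r$ rows and a set of at most $3s$ columns. By Hoeffding's inequality and a $\frac12$-net, the sum restricted to these columns has norm at most $C\sqrt{r(s+t)}$ with probability at least $1-e^{-t}$. Take a union bound over the at most $(2en/r)^r$ signed sums, over supports, and over $k$. With probability at least $1-p^{-4}$, for all $k\le s$,
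$$\max_{|\mathcal R|\le r}\ \sup_{v\in\mathcal V_k}\sum_{i\in\mathcal R}|a_i\cdot v|\le C\sqrt{r\big(r\log(en/r)+d_k\big)}\le C\big(r\sqrt{\log(en/r)}+d_k\big). \tag{12}$$
The bound $|g_b|\le2Q^{1/2}$ holds for every value of $y$. By (9) and (12), overwriting changes each normalized average in $Z_\tau$ by at most
$$Z'=C(\epsilon_r+N/n)\le1/400. \tag{13}$$

**Initialization.** The Paley–Zygmund inequality gives $\mathbb P(|\hat a\cdot\beta^*|\ge\|\beta^*\|_2/2)\ge3/16$. Since the noise is symmetric, $\mathbb P(|y_i|\ge\|\beta^*\|_2/2)\ge3/32$. Except with probability $e^{-cn}\le p^{-4}$, this occurs for at least $n/20>r$ pools. So $\|b-\beta^*\|_2\le\tau/20$ initially.

**Contraction.** Work on these two events, the event of Lemma 4, and (if $\sigma>0$) that of Lemma 3 at $\tau_*$. Their intersection has probability at least $1-4p^{-4}\ge1-p^{-3}$.

Normalize to $\tau=1$, and suppose that $b$ is $s$-sparse and $h=\beta-b$ has norm at most $1/20$. The support of $b$ contains the $s-k$ indices with $|\beta_j|>1$, so $h\in\mathcal V_k$. Let $u$ be the argument of $\mathsf T_s$ in (6). By Lemma 2 and $Q\le2Q_b$,
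$$\omega:=\sup_{v\in\mathcal V_k}v\cdot(u-\beta)\le\frac{\|h\|_2}{20}+2(Z_\tau+Z')\le\frac1{80}. \tag{14}$$

In particular, $\|u-\beta\|_\infty\le1/80$. All entries of $u$ of modulus above $1/2$ thus lie in $S$, and $\mathsf T_s$ keeps them. They include the $s-k$ indices with $|\beta_j|>1$. So $b^+=\mathsf T_s(u)$ has at most $k$ non-zero entries outside $S$.

Let $\bar u$ be the restriction of $u$ to $S\cup\operatorname{supp}b^+$. Then $\|\bar u-\beta\|_2\le\omega$, and $b^+$ is a best $s$-sparse approximation of $\bar u$. Therefore
$$\|b^+-\beta\|_2\le2\omega\le\frac{\|h\|_2}{10}+4(Z_\tau+Z')\le\frac1{40}.$$
The invariant $\|b-\beta^*\|_2\le\tau/20$ is thus preserved when $\tau$ is halved. This proves the claim for $\sigma=0$.

If $\sigma>0$, iterating the same inequality $\lceil\log n\rceil$ times at $\tau_*<20\sigma$ gives an error of at most $C\sigma(1/n+Z_{\tau_*}+Z')$. Lemma 3 and (13) finish the proof. ∎

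### B. Proof of Theorem 2

If $\beta_j^*=0$, the signs $(a_{ij})_{i>n}$ are independent of $(g_{ij})_{i>n}$, because $b^{(j)}_j=0$. Hoeffding's inequality gives part 1.

For part 2, condition on a first half with $\|\hat\beta-\beta^*\|_2\le\tau_*/20$. This event has probability at least $1-p^{-3}$. By the argument for part 1, some non-defective sample is then declared defective with probability at most $2p^{-3}$.

Now let $|\beta_j^*|\ge\mu$ and $|\hat\beta_j|\le\tau_*/20$. Then $\|b^{(j)}-\beta^*/\tau_*\|_2\le1/10$, so Lemma 2 and (10) apply. By (7) and Lemma 1, $nQ^{1/3}\ge c\log p$. Parts (b) and (c) of Lemma 9 show that, with probability at least $1-p^{-3}$, all such $j$ satisfy
$$\Big|\sum_{i>n}a_{ij}g_{ij}\Big|\ge\frac{cnQ\mu}{\sigma}-CQ^{2/3}\sqrt{n\log p},\qquad\sum_{i>n}g_{ij}^2\le CnQ^{4/3}.$$
Hence $|T_j|\ge c\sqrt n\,Q^{1/3}\mu/\sigma-C\sqrt{\log p}$. Since $Q^{1/3}\ge ce^{-2\lambda/3}$, this exceeds $\sqrt{8\log p}$. The total failure probability is at most $4p^{-3}\le p^{-2}$. ∎

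## Appendix C: Proofs of Theorems and Lemmas on Lower Bounds

We take $\sigma=1$. All our priors have the following form. Fix $\beta^0$ and $k$ disjoint blocks of $d\ge2$ indices each. From each block $G$ draw a uniform index $J_G$, independently, and put
$$\beta^*=\beta^0+\mu\sum_Ge_{J_G}. \tag{15}$$
We require that $d=2$ or that $\beta^0$ vanishes on the blocks. In the second case, the law of a result depends on $J_G$ only through the specified sign at $J_G$. So in both cases, given a row $a$ and the other indices $J_{-G}$, the result has one of at most two densities. Let $h_G(a,J_{-G})$ be their squared Hellinger distance.

**Lemma 5.** *Suppose that a design, possibly adaptive, satisfies*
$$\sum_{i=1}^n\sum_G\mathbb E\,h_G(a_i,J_{-G})\le\frac{k\log d}{15}.$$
*Then every decoder of the indices errs on more than $k/4$ blocks with probability at least $1/10$. Also, every estimator has $\|\hat\beta-\beta^*\|_2^2>k\mu^2/8$ with probability at least $1/10$.*

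**Proof.** Consider a binary input with probabilities $\pi,1-\pi$, output densities $f_0,f_1$, and mixture $\bar f$. By Cauchy–Schwarz, $\bar f\ge\pi(1-\pi)(\sqrt{f_0}+\sqrt{f_1})^2$. Bounding relative entropy by $\chi^2$, the mutual information is at most
$$\pi(1-\pi)\int\frac{(f_0-f_1)^2}{\bar f}\le d_H^2(f_0,f_1).$$
Include the tester's random seed in the data. The $J_G$ are independent, so $I(J;\text{data})\le\sum_GI(J_G;\text{data}\mid J_{-G})$. By the chain rule and the last display, this is at most $(k\log d)/15$.

A fixed guess is right on at least $3k/4$ blocks with probability $q\le\min\{1/2,\,d^{-k/6}\}$, by symmetry and the Chernoff bound. If a decoder achieved this with probability above $0.9$, Fano's inequality would give
$$I(J;\text{data})\ge0.9\log(1/q)-0.326\ge0.42\log(1/q)>(k\log d)/15,$$
a contradiction.

Finally, decode $J_G$ as the position of the largest entry of $\hat\beta-\beta^0$ in $G$. Each wrong block contributes at least $\mu^2/2$ to the squared error. ∎

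In Lemmas 6–8 we assume $\lambda\ge\lambda_0$, a large absolute constant. Put
$$\nu=\lfloor1/\rho\rfloor,\qquad s_0=s-3\nu,\qquad L=e^{2\lambda/3},\qquad\ell=L/\sqrt\lambda,\qquad R=21\lambda\ell .$$
Then $\ell\ge1$, $s_0\ge s/2$ and $\rho\nu\ge1/2$. By (3), $\nu\ge5000\lambda$.

**Lemma 6.** *There are masking loads $v\in[0,\ell]^{s_0}$ and a width $w=c_3L$, with $c_3>0$ absolute, such that the following holds. Obtain $u$ from $v$ by adding a non-negative vector of norm at most $1$ and deleting at most two coordinates. For a sign vector $a$, let $f$ be the density of $(\hat a-a)\cdot u+\eta$ given $a$.*

1. *For every $a$, we have $\int f'^2\le CL^{-3}$ and $\int_{|y|>R}f'^2/f\le CL^{-2}$.*
2. *For every $a$ there is $y_0$ with $|y_0+2\rho\,a\cdot u|\le6L$ such that $f\ge1/(48L)$ on $[y_0-w,y_0+w]$.*
3. *If $a$ is uniform and $0\le j\le R/L$, then $\mathbb E\int_{|y|\ge jL}f'^2\le CL^{-3}e^{-cj^2}$.*

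**Proof.** Draw the entries of $v$ independently and uniformly from $[0,\ell]$. We have $m(t)^2=1-2\rho(1-\rho)(1-\cos2t)$ and $\rho(1-\rho)s_0\ge\lambda-4$. Hence
$$\mathbb E M_v(\theta)^2\le C\exp\Big(-2\lambda\Big(1-\frac{\sin2\theta\ell}{2\theta\ell}\Big)\Big).$$
The right side is at most $Ce^{-c\theta^2L^2}$ for $|\theta|\ell\le1$, at most $Ce^{-c\lambda}$ for $1<|\theta|\ell\le\lambda$, and at most $Ce^{-2\lambda}=CL^{-3}$ beyond. Each range contributes $O(L^{-3})$ to $\mathbb E\int\theta^2M_v^2e^{-\theta^2/2}d\theta$. Fix $v$ for which the integral is at most its mean.

By Lemma 1 and (3), $M_u\le\gamma^{-2}e^{|\theta|}M_v$. Therefore
$$\int\theta^2M_u^2e^{-\theta^2}d\theta\le CL^{-3},\qquad\int M_u^2e^{-\theta^2}d\theta\le CL^{-1}. \tag{16}$$
The second bound follows from the first by splitting at $|\theta|=1/L$.

*Part 1.* The first claim follows from (16) and Plancherel's identity. Put $X=(\hat a-a)\cdot u$. Cauchy–Schwarz gives
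$$\int_{|y|>R}f'^2/f\le\mathbb E\big[\eta^2\,1\{|X+\eta|>R\}\big].$$
With probability at least $1-e^{-3\lambda}$ there are at most $5\lambda$ flips, and then $|X|\le20\lambda\ell$. So the right side is at most $e^{-3\lambda}+\mathbb E[\eta^21\{|\eta|>\lambda\}]\le CL^{-2}$.

*Part 2.* The variable $X+\eta$ has mean $-2\rho\,a\cdot u$ and variance at most $17L^2$. By Chebyshev's inequality, some $y_0$ within $6L$ of the mean has $f(y_0)\ge1/(24L)$. By part 1, $|f(y)-f(y_0)|\le C|y-y_0|^{1/2}L^{-3/2}$. Take $c_3$ small.

*Part 3.* Let $|t|\ell\le1$. Averaging over one sign $a_l$,
$$\begin{aligned}\mathbb E\big|1-\rho+\rho e^{-2(i\theta+t)a_lu_l}\big|^2&=(1-\rho)^2+2\rho(1-\rho)\cosh(2tu_l)\cos(2\theta u_l)+\rho^2\cosh(4tu_l)\\&\le m(\theta u_l)^2\,(1+C\rho t^2\ell^2).\end{aligned}$$
Apply Plancherel's identity to $e^{ty}f'(y)$ and use (16). For some constant $C_4\ge21$,
$$\mathbb E\int e^{2ty}f'^2\le Ce^{Ct^2L^2}\int(\theta^2+t^2)M_u^2e^{-\theta^2}d\theta\le CL^{-3}e^{C_4t^2L^2}.$$
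The choices $t=\pm j/(C_4L)$ satisfy $|t|\ell\le1$, and they bound each tail by $CL^{-3}e^{-j^2/C_4}$. ∎

Next, add an auxiliary group $\mathcal G$ of at most $3\nu$ samples, with loads $\beta_{\mathcal G}$ and fixed specified signs. Let $\hat a$ be its actual signs and $\xi$ its number of flips, so that $\mathbb E2^\xi\le e^3$. Reversing the actual signs on a set $T\subseteq\mathcal G$ moves the result by $\Delta_T=-2\sum_{j\in T}\hat a_j\beta_j$. Define
$$F(y)=\mathbb Ef(y-\hat a\cdot\beta_{\mathcal G}),\qquad\Lambda(y)=\sum_{T\subseteq\mathcal G}(\rho/2)^{|T|}f(y-\Delta_T).$$
Up to a translation, $F$ is the density of the result. The function $\Lambda$ depends on $\hat a$, and $\Lambda\ge f$.

**Lemma 7.** *For every real function $\omega$ of $\hat a$,*
$$\int\frac{\big(\mathbb E[\omega\,f'(y-\hat a\cdot\beta_{\mathcal G})]\big)^2}{F(y)}\,dy\le e^3\,\mathbb E\Big[2^\xi\omega^2\int\frac{f'^2}{\Lambda}\Big].$$

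**Proof.** Select each coordinate of $\hat a$ independently with probability $1/2$, and redraw the selected ones from their law. This preserves the law of $\hat a$.

Each coordinate is reversed with probability at least $\rho/2$. An unflipped coordinate is kept with probability $1-\rho/2$, and a flipped one with probability at least $1/2$. So the reversed set equals $T$ with conditional probability at least $e^{-3}2^{-\xi}(\rho/2)^{|T|}$. It follows that
$$F(y)\ge e^{-3}\,\mathbb E\big[2^{-\xi}\Lambda(y-\hat a\cdot\beta_{\mathcal G})\big].$$
Apply Cauchy–Schwarz to the numerator with the weight $2^{-\xi}\Lambda(y-\hat a\cdot\beta_{\mathcal G})$, and integrate over $y$. ∎

**Lemma 8.** *Let $\mathcal G$ consist of $\nu$ samples of load $w/2$. If the specified signs on the masking samples and on $\mathcal G$ are independent and uniform, then $\mathbb E\,\mathcal I(F)\le CL^{-2}$.*

**Proof.** The actual signs on $\mathcal G$ are now uniform, and $\xi$ is independent of them and of $f$. By Lemma 7 with $\omega=1$, it suffices to show that $\mathbb E\int f'^2/\Lambda\le CL^{-2}$. This integral never exceeds $\mathcal I(f)\le1$, and by Lemma 6 its part over $|y|>R$ is at most $CL^{-2}$.

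By Hoeffding's inequality and (3), outside an event of probability $4e^{-2\lambda}\le4L^{-2}$ we have $|2\rho\,a\cdot u|\le L$, and each sign occurs at least $\nu/3$ times among the actual signs on $\mathcal G$. Assume this, so that $|y_0|\le7L$.

Let $jL\le|y|<(j+1)L$ for an integer $j\le R/L$. Choose an integer $l$ with $|y-lw-y_0|\le w$. Then $|l|\le C(j+1)\le\nu/3$. At least $(\nu/(3|l|))^{|l|}$ sets $T$ of size $|l|$ have $\Delta_T=lw$. With the convention $0^0=1$, part 2 of Lemma 6 gives
$$\Lambda(y)\ge\frac{(12|l|)^{-|l|}}{48L}.$$
By part 3 of Lemma 6, the remaining expectation is at most
$$\sum_{j\ge0}CL\,e^{C(j+1)\log(j+2)}\,L^{-3}e^{-cj^2}\le CL^{-2}.$$
∎

### A. Proof of Theorem 3

**Small $\lambda$.** Let $\lambda<\lambda_0$ and $\beta^0=0$. Given all flips, changing $J_G$ translates the Gaussian result by at most $2\mu$. By Lemma 9(d), $h_G\le\mu^2$ for every row. Lemma 5 with $k=s$, $d=\lfloor p/s\rfloor$ and $\mu^2=(\log d)/(15n)$ gives part 1. With $k=1$ and $d=p$ it gives part 2. These arguments apply to adaptive designs, so they also prove Theorem 4 when $\lambda<\lambda_0$.

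**Reduction to uniform rows.** Let $\lambda\ge\lambda_0$. Multiply the first $s$ loads by independent uniform signs, and reveal these signs to the decoder. This is equivalent to multiplying the first $s$ columns of $A$ by them. Since the design is non-adaptive, each row is then uniform on these columns and independent of $J$. The Rademacher design has this property without any sign change. It therefore suffices to treat non-negative priors under such designs.

Let $\beta^0$ consist of the masking loads $v$ and the group $\mathcal G$ of Lemma 8, placed among the first $s$ coordinates. We use blocks outside the first $s$ coordinates, or pairs of masking samples with $k\mu^2\le1$.

Fix $G$ and $J_{-G}$. The masking loads outside $G$ form a vector $u$ allowed in Lemma 6. Condition on the flips of all samples other than these and $\mathcal G$. The two possible densities are then translates of $F$ by amounts that differ by at most $2\mu$. By Lemma 9(d) and Lemma 8,
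$$\mathbb E\,h_G(a_i,J_{-G})\le\mu^2\,\mathbb E\,\mathcal I(F)\le C\mu^2L^{-2}. \tag{17}$$
So Lemma 5 applies whenever $\mu^2\le cL^2(\log d)/n$.

**Part 1.** First take $k=\lfloor s_0/2\rfloor$ pairs of masking samples and $\mu^2=c\min\{1/s,\,L^2/n\}$. This gives a squared error of at least $c\min\{1,\,sL^2/n\}$.

Next take $k=\nu$ outside blocks of size $d=\lfloor(p-s)/\nu\rfloor\ge p/s$, and $\mu^2=cL^2(\log d)/n$. The sparsity is at most $s_0+2\nu\le s$. This gives a squared error of at least $c\nu L^2\log(ep/s)/n$.

Since $\nu\asymp s/(1+\lambda)$ and $L^2=e^{4\lambda/3}$, the larger of the two bounds is at least $c\min\{1,N/n\}$.

**Part 2.** Take one outside block of size $d=p-s\ge\sqrt p$. Success at load $\mu$ determines $J_G$, so Lemma 5 gives the claim. ∎

### B. Proof of Theorem 4

Let $\lambda\ge\lambda_0$. Put $K=\lceil2R/w\rceil\le C\sqrt\lambda$ and $\nu_1=\lfloor\nu/K\rfloor\ge4$. Let $\beta^0$ consist of the masking loads $v$ and a group $\mathcal G$ with two parts:

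- for each $j=1,\dots,K$, a class of $\nu_1$ samples of load $jw/2$;
- $\nu$ pairs of samples of load $(2K+1)w/2$.

The blocks in (15) are these pairs, and we require $\mu\le w/4$. The loads are non-negative, $|\mathcal G|\le3\nu$, and the sparsity is at most $s$.

Fix an arbitrary row, and take $u=v$ in Lemma 6. Call a pair *split* if its two actual signs differ, and let $U$ be the number of split pairs. We claim that, whenever all pair loads exceed their base value by amounts in $[0,\mu]$,
$$\Lambda(y)\ge\frac{c\rho U}{\lambda L}\qquad\text{for }|y|\le R. \tag{18}$$

**Proof of (18).** We may assume $U\ge1$. Since $|y_0|\le R$, there is an integer $l$ with $|l|\le K$ and $|y-y_0-lw|\le w/2$.

For each class $j$, choose a sign $\varsigma_j$ such that at least $\nu_1/2$ of its samples each move the result by $\varsigma_jjw$ when reversed. The set $\mathcal A=\{0\}\cup\{\varsigma_jj:1\le j\le K\}$ occupies $K+1$ distinct residues modulo $2K+1$. So $\mathcal A$ and $l-\mathcal A$ share a residue, and
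$$l=l_1+l_2+l_3(2K+1),\qquad l_1,l_2\in\mathcal A,\quad l_3\in\{-1,0,1\}.$$
The restriction on $l_3$ holds because $|l-l_1-l_2|\le3K$.

Form $T$ from one such class sample for each non-zero $l_1,l_2$, using distinct samples. If $l_3\ne0$, add the appropriately signed member of a split pair. Then $|\Delta_T-lw|\le2\mu\le w/2$, so $f(y-\Delta_T)\ge1/(48L)$.

If $q\le2$ class samples are needed, they can be chosen in at least $(\nu_1/4)^q$ ways. The pair member can be chosen in $U$ ways. Since $\rho\nu_1\le1$ and $\rho U\le1$, the total weight of these sets in $\Lambda$ is in every case at least
$$(\rho\nu_1/8)^2\,(\rho U/2)\ge c\rho U/K^2 .$$
This proves (18).

**Completion.** By (18) and part 1 of Lemma 6, $\int f'^2/\Lambda\le C\lambda L^{-2}/(\rho U)$ whenever $U\ge1$.

For a pair $G=\{j,j'\}$, interpolate between its two hypotheses by adding $t\mu$ to sample $j$ and $(1-t)\mu$ to sample $j'$, for $t\in[0,1]$. The density $F_t$ of the result satisfies
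$$\partial_tF_t(y)=-\mu\,\mathbb E\big[(\hat a_j-\hat a_{j'})\,f'(y-\hat a\cdot\beta_{\mathcal G})\big].$$
Only configurations in which $G$ is split contribute. Lemma 7 and Lemma 9(d) give, for every $J_{-G}$,
$$h_G(a,J_{-G})\le\frac{C\mu^2\lambda}{\rho L^2}\ \mathbb E\Big[2^\xi\,\frac{1\{G\text{ is split}\}}{\max\{U,1\}}\Big].$$
Summing over $G$ cancels the denominator. Thus $\sum_Gh_G\le C\mu^2\lambda\nu L^{-2}$ for every row, however that row was chosen.

Take $\mu^2=cL^2/(\lambda n)$, which satisfies $\mu\le w/4$ when $c$ is small. Lemma 5 gives, with probability at least $1/10$, a squared error of at least
$$\frac{\nu\mu^2}{8}\ge\frac{c\,s\,e^{4\lambda/3}}{\lambda^2n}.$$
∎

**The uncentered model.** The offset $\sum_j\beta^*_j$ is constant under (15), so (1) and (2) are equivalent for these priors. After the sign change in Theorem 3, the offset can vary only for the prior on pairs of masking samples. There it changes by at most $2\mu$ with each $J_G$, which affects only the constant in (17).

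## Appendix D: Auxiliary Inequalities

**Lemma 9.**

- **(a)** *(Esseen [17].) Every real random variable $X$ satisfies*
$$\sup_z\mathbb P(z\le X\le z+1)\le C\int_{0}^1|\mathbb Ee^{i\theta X}|\,d\theta.$$
- **(b)** *(Bernstein; [18, Theorem 2.10].) If $\mathbb E|X|^q\le\frac{q!}2VH^{q-2}$ for all integers $q\ge2$, then for i.i.d. copies, $|(P_n-P)X|\le\sqrt{2Vt/n}+Ht/n$ with probability at least $1-2e^{-t}$.*
- **(c)** *If $0\le X\le H$, then for i.i.d. copies, $P_nX\le2PX+Ht/n$ with probability at least $1-e^{-t}$.*
- **(d)** *The distance $d_H^2$ is jointly convex. A smooth family of positive densities satisfies*
$$d_H^2(F_0,F_1)\le\frac14\int_0^1\!\!\int\frac{(\partial_tF_t)^2}{F_t}\,dy\,dt.$$
*In particular, $d_H^2(F,F(\cdot-z))\le z^2\mathcal I(F)/4$. Every mixture of unit-variance Gaussian densities has $\mathcal I\le1$.*

Part (c) follows from $\mathbb Ee^{X/H}\le e^{2\mathbb EX/H}$ and Markov's inequality. The statements in (d) follow from the Cauchy–Schwarz inequality. ∎
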